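# Case Splitting Cannot Replace Denominators in Template-based Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goharshady, Hitarth, Mohammadi and Motwani synthesize polynomial programs by searching for Farkas, Handelman and Putinar certificates. Their completeness theorem assumes that invariants and post-conditions hold with a positive margin. We prove lower bounds against three ways of removing this assumption.

First, we give a solvable sketch with three bounded variables and one assignment for which no completion has such certificates. This holds for all degrees, for all intermediate assertions, and after any finite case analysis on signs of polynomials. The reason is a non-negative ternary sextic that is negative in a totally ordered ring. More generally, case splitting certifies all non-negative forms in $n$ variables of degree $2k$ exactly in Hilbert's cases: $n\le2$, $2k=2$, or $(n,2k)=(3,4)$.

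Second, Krivine–Stengle refutations, which allow denominators, remain expensive under case splitting. For certain quartics in $n$ variables, some case needs a product of strict inequalities of degree $\Omega(n)$.

Third, we give a four-variable loop with an affine inductive invariant and a margin in its post-condition, for which no conjunction of polynomial inequalities can be certified by their algorithm as a sufficient invariant.

## 1 Introduction

***Template-based Synthesis.*** A sketch is a program with holes, together with a specification. If each hole is to be filled by a polynomial of given degree, then correctness becomes a finite set of entailments between polynomial inequalities with unknown coefficients. One can remove the universal quantifiers by requiring an algebraic identity, called a certificate, for each entailment.

***Short History.*** This method was developed for affine invariants using Farkas' Lemma [10], and for polynomial invariants using Putinar's Positivstellensatz [8]. Goharshady et al. [11] extended it to holes in the code, and added Handelman's Theorem and a test based on the Real Nullstellensatz. The three positivity theorems also underlie the solver PolyQEnt [9].

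***Strong Positivity.*** The completeness theorem of [11] needs bounded variables, a large enough degree bound $d$, and *strong positivity*: the inequalities in invariants and post-conditions must hold with a positive margin. The last assumption excludes every tight specification, so it is natural to try to remove it.

Classical examples show that a single entailment may have no certificate. However, a synthesis engine has more freedom than that. It may change the code in the holes, change the invariants, add assertions, and distinguish cases. For instance, Motzkin's form is not a sum of squares, but
$$x^4y^2+x^2y^4+z^6-3x^2y^2z^2=x^2y^2(x\mp y)^2+(z^2\mp xy)^2(z^2\pm2xy),$$
so one split on the sign of $xy$ proves it non-negative. We ask whether this freedom is always enough.

```
@real: x, y, z;
@macro U = x^2 - 3*x*y - y^2 - y*z;
@macro W = (x - 3*y)*U - 2*y^3;
@macro C = z*U - 2*x*y^2;
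@macro F = W^2 - y*U*W + y^2*U^2 - 2*y^3*W;
@pre: -1 <= x, y, z <= 1;
x = F + C * [hole over {x, y, z}];
@post: x >= 0;
```
*Figure 1. A solvable sketch that resists case splitting.*

**Example 1.1.** The hole in Figure 1 can be filled by a cubic so that the program is correct. However, the program can also be executed over a certain 64-dimensional totally ordered ring. There it has an input with $C=0$ and $F<0$, on which every completion fails. Farkas, Handelman and Putinar certificates are sound over this ring, and so is case splitting. Hence they cannot prove any completion correct.

***Our Contributions.***

- *Case splitting:* No completion of Figure 1 can be proven with these certificates, even with arbitrary case splits, auxiliary assignments and intermediate assertions (Theorem 3.8).
- *Exact threshold:* Case splitting certifies all non-negative forms of a given degree and number of variables only when all of them are already sums of squares (Theorem 3.9).
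- *Denominators:* Krivine–Stengle refutations are complete. We give quartics in $n$ variables for which, after any case splitting, some refutation uses a product of strict inequalities of degree $\Omega(n)$ (Theorem 4.1).
- *Perturbation:* It is suggested in [11, Section 3.4] that a small change to invariants and post-conditions makes strong positivity harmless. We give a loop with an affine invariant and a safety margin on which the algorithm fails for every conjunctive invariant template and every $d$ (Theorem 5.1).

***Novelty.*** To our knowledge, these are the first non-negative polynomials shown to be negative in a totally ordered commutative ring. This gives lower bounds that do not depend on the number of cases or on the polynomials that define them.

***Limitations.*** Theorems 3.8 and 3.9 do not apply to general Krivine–Stengle refutations, and Theorem 5.1 does not cover disjunctive invariants. We do not claim that the linear bound in Theorem 4.1 is optimal. All our examples are worst-case constructions.

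***Related Works.***

- *Sums of squares:* Hilbert [15] determined when all non-negative forms are sums of squares. Scheiderer [18] showed that on a basic closed set of dimension at least three, some non-negative polynomial lies outside the cone of the defining inequalities. Neither result considers case splitting. Building non-negative forms from curves goes back to [15, 18, 19], and the role of torsion points on genus-one curves is studied in [3]. Lemma 3.5 uses these ideas.
- *Disjunctive certificates:* Ahmadi, Dash, Hua and Stellato [1] prove Positivstellensätze with one identity per region of a subdivision. Theorem 3.9 shows that such certificates cannot exist for all non-negative forms when the regions come from successive sign tests.
- *Ordered rings:* Henriksen and Isbell [14] found totally ordered rings that violate lattice-ring identities of $\mathbb R$; see Madden [16] for further examples. We borrow their idea of ordering a truncated algebra in a way that does not lift to a domain. We need the violated law to be a single polynomial inequality.
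- *Degree bounds:* Linear lower bounds without case splitting are due to Grigoriev [12] and to Blekherman, Gouveia and Pfeiffer [4]. Our use of binomials on an expander follows the Tseitin-type arguments in [12].
- *Converse theorems:* Robust safety implies the existence of barrier certificates [17]. For homogeneous vector fields, a polynomial Lyapunov function can be replaced by one with sum-of-squares certificates [2]. Theorem 5.1 shows that the analogous replacement is impossible for conjunctive loop invariants.

***Organization.*** Section 2 defines the certificates. Section 3 treats case splitting, Section 4 treats denominators, and Section 5 treats loops.

## 2 Constraints, Certificates and Case Splitting

***Standard Constraints.*** We use the program model of [11]. Assertions are boolean combinations of polynomial inequalities, placed at cutpoints. Each path between consecutive cutpoints gives a verification condition. Step 2 of the algorithm rewrites these conditions as *standard constraints*
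$$f_1\bowtie_10\ \wedge\dots\wedge\ f_r\bowtie_r0\ \Rightarrow\ f\bowtie0,\qquad \bowtie_i,\bowtie\ \in\{\ge,>\}.\tag{1}$$
We allow any rewriting that uses propositional logic, the equivalence of $\neg(p\ge0)$ with $-p>0$, and substitution of assignments. The algorithm may also add *boundedness hypotheses* $-M\le v\le M$.

***Cones.*** The *cone* of a finite set of polynomials is the smallest set that contains them and all squares, and is closed under sums and products. A *direct certificate* for (1) expresses $f$ as an element of the cone of $f_1,\dots,f_r$. When the hypotheses are satisfiable, every certificate sought in [11] is direct.

***Refutations.*** The *system* of (1) consists of its hypotheses and its negated conclusion. A *refutation* of a system is an identity
$$s+t=0,\tag{2}$$
where $t$ lies in the cone of the polynomials of the system, and $s$ is a product of polynomials from its strict inequalities. Repeated factors and the empty product are allowed. We call $s$ the *strict part*. By the Krivine–Stengle Positivstellensatz [5, Theorem 4.4.2], a system has no real solution iff it has a refutation.

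A refutation is *simple* if $s$ has at most one factor. For example, writing $f$ as a sum of squares gives a simple refutation of $-f>0$. An identity $\sigma_1f=f^{2\alpha}+\sigma_0$, with sums of squares $\sigma_0,\sigma_1$ and $\alpha\ge1$, has the denominator $\sigma_1$ and gives a refutation that is not simple.

All Farkas, Handelman and Putinar certificates in [11] yield simple refutations. For a direct certificate of $f\ge0$, take $s=-f$. Every other such certificate, whether for a strict conclusion or for unsatisfiable hypotheses, contains a positive multiple of $1$ or of one strict hypothesis. After scaling, this term serves as $s$.

***The Nullstellensatz Test.*** One certificate remains. Case (3) of Step 3.(iii) in [11] proves that the hypotheses are unsatisfiable through an identity
$$\textstyle w_j^{4\alpha}=\sum_i h_i\cdot(f_i-w_i^2)-h_0,$$
where the $w_i$ are new variables, $f_j>0$ is a strict hypothesis, and $h_0$ is a sum of squares. Modulo the polynomials $f_i-w_i^2$, the square-free monomials in $w$ form a basis over the polynomial ring in the program variables. Comparing coefficients of $1$ gives a refutation with strict part $f_j^{2\alpha}$.

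As printed in [11], $h_0$ involves only program variables. The refutation is then $f_j^{2\alpha}+h_0=0$, which forces $f_j=0$, and $f_j+0=0$ is a simple refutation. So the printed test misses systems such as $x>0\wedge-x^2\ge0$. The accompanying proof in [11] lets $h_0$ involve $w$ as well. We call this the *amended test*, and we state which results apply to it.

***Case Splitting.*** *Splitting* on a polynomial $h$ replaces a constraint by two copies, with the added hypotheses $h\ge0$ and $-h>0$ respectively. A *non-strict* split uses $-h\ge0$ in the second copy. A *split refutation* is a finite tree of splits, with a refutation of the system at each leaf. It is *simple* if all these refutations are simple. There is no bound on the size of the tree or on any degree.

## 3 A Sketch that Resists Case Splitting

### 3.1 Overview

In an ordered ring with nilpotent elements, a product of positive elements may be zero. Simple split refutations never rely on such a product being positive, so they remain sound in these rings.

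To build a suitable ring, we give each form the sign that it has just beside a point $\xi$ of an elliptic curve. We choose $\xi$ so that one sextic $F$ vanishes there to higher order than any product of two non-constant forms of total degree six. After discarding all degrees above six, nothing constrains the sign of $F$, and we declare it negative. Separately, we show that $F$ agrees on the curve with a globally non-negative form.

### 3.2 Mathematical Toolkit

***Ordered Algebras.*** An *ordered algebra* is a non-zero commutative $\mathbb R$-algebra with a translation-invariant total order in which $a,b\ge0$ implies $ab\ge0$. Squares are non-negative, so the order extends that of $\mathbb R$.

**Lemma 3.1.** *Suppose that a system has a solution $a$ in an ordered algebra. Then every split refutation has a leaf whose system holds at $a$ and whose strict part vanishes at $a$. In particular, there is no simple split refutation.*

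*Proof.* The order is total, so $a$ satisfies one side of each split. Follow these sides to a leaf. There $s(a)\ge0$, $t(a)\ge0$ and $s(a)+t(a)=0$, so $s(a)=0$. In a simple refutation we would have $s(a)>0$. ∎

**Lemma 3.2.** *Let $B=\bigoplus_{j\ge0}B_j$ be a commutative graded algebra with $B_0=\mathbb R$, and let $D\ge1$. Suppose that each $B_j$ with $j\le D$ is a totally ordered additive group, with the usual order on $B_0$. Suppose also that positive elements of $B_i$ and $B_j$ have a positive product whenever $i+j\le D$. Give each non-zero element of $A=B/B_{>D}$ the sign of its lowest non-zero component. Then $A$ is an ordered algebra.*

*Proof.* Let $a,b>0$ have lowest components $a_i$ and $b_j$. The lowest component of $a+b$ is $a_i$, $b_j$ or $a_i+b_j$, and hence is positive. If $i+j>D$, then $ab=0$. Otherwise, the lowest component of $ab$ is $a_ib_j>0$. ∎

In such an algebra, an element with a non-zero constant term has the sign of that term. In particular, all elements of $B_1$ lie strictly between $-1$ and $1$.

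**Theorem 3.3** (Hilbert [15]). *Every non-negative real form of degree $2k$ in $n$ variables is a sum of squares iff $n\le2$, $k=1$, or $(n,2k)=(3,4)$.*

We also use the following standard facts about elliptic curves.

**Theorem 3.4** (see [13, Chapter IV]). *Let $H$ be a real divisor of degree $n\in\{3,4\}$ on a real elliptic curve $E$. Then $|H|$ embeds $E$ in $\mathbb P^{n-1}$, as a smooth cubic if $n=3$ and as a smooth complete intersection of two quadrics if $n=4$. For $j\ge1$, the degree-$j$ part of the homogeneous coordinate ring is $H^0(E,jH)$, which has dimension $nj$.*

### 3.3 Details of the Construction

***The Curve.*** Let $E$ be the curve
$$w^2+3uw+2w=u^3+u^2,$$
with its point $\infty$ as the origin. Completing the square gives
$$(2w+3u+2)^2=(u+2)(4u^2+5u+2).$$
The right-hand side has distinct roots, of which exactly one is real. So $E$ is an elliptic curve and $E(\mathbb R)$ is a circle group. In particular, $E(\mathbb R)$ has points of every finite order.

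Let $(n,e)$ be $(3,3)$ or $(4,2)$, let $k\ge e$, and let $\xi\in E(\mathbb R)$ have order exactly $2k$. Embed $E$ in $\mathbb P^{n-1}$ by $H=(n-1)\xi+\infty$. Let $C_1,\dots,C_{n-2}$ be its defining forms, which have degree $e$, and let $B$ be its homogeneous coordinate ring.

A non-zero element of $B_j$ has $nj$ zeros on $E$, counted with multiplicity. An element with all these zeros at $\xi$ exists iff $jH-nj\xi=j(\infty-\xi)$ is principal. Writing $\operatorname{ord}$ for the order of vanishing at $\xi$, we get
$$\operatorname{ord}b\le nj\ \text{ for }0\ne b\in B_j,\quad\text{and equality is attained iff }2k\mid j.\tag{3}$$

Let $F$ be a real form of degree $2k$ whose restriction to $E$ has order $2kn$. Its only zero on $E$ is $\xi$, its degree is even, and $E(\mathbb R)\setminus\{\xi\}$ is connected. So we may choose its sign such that $F>0$ on that set.

**Lemma 3.5.** *There is a form $P$ of degree $2k$ that is non-negative on $\mathbb R^n$ and congruent to $F$ modulo $C_1,\dots,C_{n-2}$.*

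*Proof.* Number the coordinates so that $x_n(\xi)\ne0$, and work in the chart $x_n=1$. Since $E$ is a smooth complete intersection, there are real analytic coordinates $(\tau,C_1,\dots,C_{n-2})$ centered at $\xi$. Put $|C|^2=\sum_iC_i^2$. Near $\xi$,
$$\textstyle F=a(\tau)\,\tau^{2kn}+\sum_iF_i(\tau)\,C_i+O(|C|^2),\qquad a(0)>0.$$

By (3), every non-zero element of $B_k$ has order less than $kn$. So Taylor expansion $B_k\to\mathbb R[\tau]/(\tau^{kn})$ is injective. Both spaces have dimension $kn$, so it is also surjective. Choose forms $q_i$ of degree $k$ that restrict to $-F_i$ modulo $\tau^{kn}$, and let
$$\textstyle G=F+x_n^{k-e}\sum_iq_iC_i.$$
Near $\xi$ we now have
$$\textstyle G=a(\tau)\,\tau^{2kn}+\tau^{kn}\sum_ib_i(\tau)\,C_i+O(|C|^2)$$
with analytic $b_i$. Completing the square in $\tau^{kn}$ gives $G\ge-K_0|C|^2$ on an open neighborhood $N$ of $\xi$, for some constant $K_0\ge0$. Hence
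$$P=G+K\,(x_1^2+\dots+x_n^2)^{k-e}\,|C|^2$$
is non-negative on $N$ for every $K\ge K_0$.

The complement of $N$ in $\mathbb P^{n-1}(\mathbb R)$ is compact. On it, $G$ is positive wherever $|C|^2$ vanishes. So $P$ is positive on the complement for all large $K$. ∎

**Lemma 3.6.** *The algebra $A=B/B_{>2k}$ has an order as in Lemma 3.2 in which $F<0$.*

*Proof.* For $0\ne b\in B_j$ with $j\le2k$, let $\operatorname{lc}b$ be the first non-zero coefficient of its expansion in $\tau$, in the chart above. Call $b$ *exceptional* if $j=2k$ and $\operatorname{ord}b=2kn$. Give $b$ the sign of $-\operatorname{lc}b$ if it is exceptional, and the sign of $\operatorname{lc}b$ otherwise.

Consider two positive elements of $B_j$. If their orders differ, then their sum has the order and leading coefficient of one of them. If their orders agree, then their leading coefficients have the same sign and do not cancel. Either way the sum is positive, so $B_j$ is totally ordered.

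Multiplication by a positive real number preserves signs. Now let $b\in B_i$ and $b'\in B_j$ be positive, with $i,j\ge1$ and $i+j\le2k$. Neither is exceptional. By (3), $\operatorname{ord}(bb')<ni+nj$, so $bb'$ is not exceptional either. Its leading coefficient is $\operatorname{lc}b\cdot\operatorname{lc}b'>0$. Thus Lemma 3.2 applies.

Finally, $F$ is exceptional and $\operatorname{lc}F=a(0)>0$, so $F<0$. ∎

**Lemma 3.7.** *The forms $C$ and $F$ of Figure 1 arise from this construction with $n=k=3$ and $\xi=(0,0)$.*

*Proof.* Let $f=w^2-uw+u^2-2w$. On $E$, it equals $u^2(u+2)-4(u+1)w$. Its norm to $\mathbb R(u)$ is
$$u^4(u+2)^2+4u^2(u+1)(u+2)(3u+2)-16u^2(u+1)^3=u^6.$$
The points with $u=0$ are $\xi$ and $(0,-2)$, and $f(0,-2)=8$. Hence $\operatorname{div}f=6\xi-6\infty$. The order of $\xi$ is not $2$, since its inverse is $(0,-2)$. It is not $3$, since the tangent $w=0$ meets $E$ again at $(-1,0)$. So it is $6$.

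Let $X=u(u+1)/w$ and $Z=2(u+1)/w$. We have $\operatorname{div}w=2\xi+(-1,0)-3\infty$. It follows that $X$ has pole divisor $\xi+\infty$ and $Z$ has pole divisor $2\xi$. Thus $(x:y:z)=(X:1:Z)$ is the embedding by $H=2\xi+\infty$.

The equation of $E$ gives $(X-3)u=w+2$. Therefore
$$X(X-3)=(u+1)(w+2)/w=u+1+Z.$$
Also, $Zu=2X$. These identities say that at $(X,1,Z)$, the forms $U,W,C,F$ take the values $u,w,0,f$. So $C$ is the equation of the image, and $F$ cuts out the divisor $\operatorname{div}f+6H=18\xi$. Since $f(0,-2)>0$, it has the required sign. ∎

In this case $A$ has dimension $1+3(1+2+\dots+6)=64$.

### 3.4 Incompleteness

**Theorem 3.8** (Incompleteness under Case Splitting). *The sketch of Figure 1 has a correct completion with a cubic in the hole.*

*On the other hand, fill the hole with any polynomial, insert any skip statements and assignments to new variables, and place any assertions at any intermediate locations. Then some standard constraint of the resulting program has no simple split refutation. This remains true with boundedness hypotheses, provided that $M$ strictly bounds all absolute values on the real run from the zero valuation.*

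*Proof.* By Lemmas 3.5 and 3.7, $F+Cq$ is non-negative for some cubic form $q$. This proves the first claim.

For the second, execute the modified program over the algebra $A$ of Lemma 3.6. Start with $x,y,z$ equal to their classes in $B_1$, and with all new variables equal to zero. The pre-condition holds. Taking constant terms is a homomorphism $A\to\mathbb R$ that maps this run to the real run from zero. So all boundedness hypotheses hold along the run.

Since $C=0$ in $A$, the final value of $x$ is $F<0$, and the post-condition fails. Consider the first cutpoint whose assertion fails. The verification condition leading to it is false at a point over $A$. The rewriting into standard constraints is valid over $A$, so one of them is false there too. Lemma 3.1 completes the proof. ∎

Thus the printed algorithm of [11] fails on all these programs, for every degree bound and even when it is extended by case splitting.

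***Remark on the Amended Test.*** On Figure 1 itself, with non-strict splits, no test for unsatisfiable hypotheses can help. Non-strict inequalities that hold at our point over $A$ also hold for its constant terms. So the leaf found in Lemma 3.1 has hypotheses that are satisfiable over $\mathbb R$.

For a polynomial $P$ in $n$ variables, let $\kappa(P)$ be the constraint
$$\textstyle\bigwedge_i(-1\le x_i\le1)\ \Rightarrow\ P\ge0.$$

**Theorem 3.9** (Exact Threshold). *For $n,k\ge1$, the following are equivalent.*

1. *For every non-negative form $P$ of degree $2k$ in $n$ variables, $\kappa(P)$ has a simple split refutation.*
2. *Every such form is non-negative over every ordered algebra.*
3. *$n\le2$, $k=1$, or $(n,2k)=(3,4)$.*

*Proof.* If item 3 holds, then $P$ is a sum of squares by Theorem 3.3, which gives items 1 and 2.

Otherwise, either $n\ge3$ and $k\ge3$, or $n\ge4$ and $k=2$. Apply Section 3.3 with three variables in the first case and with four in the second. The form $P$ of Lemma 3.5 is non-negative, and we regard it as a form in $n$ variables. Evaluate it at the classes of the coordinates in $A$, setting unused variables to zero. This point lies in the box, and the value is $F<0$. So item 2 fails, and item 1 fails by Lemma 3.1. ∎

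## 4 A Linear Lower Bound for Denominators

Dropping simplicity restores completeness. We now show that case splitting cannot keep the strict part small.

**Theorem 4.1** (Degree of the Strict Part). *There is a constant $c>0$ with the following property. For infinitely many $n$, there is a non-negative quartic form $P$ in $n$ variables, with integer coefficients, such that every split refutation of $\kappa(P)$ has a leaf whose strict part has degree greater than $cn$.*

***The Quartic.*** For some $\eta>0$, there are arbitrarily large 4-regular graphs in which every set $S$ of at most half the vertices has at least $\eta|S|$ edges to its complement [6]. Take such a graph, with vertex set $V$, edge set $\mathcal E$ and $m=|V|$. Let $D=\lfloor\eta m/40\rfloor$, and assume that $m$ is large enough that $D\ge4$.

Orient the edges along an Euler tour, and introduce a variable $x_e$ for each edge. For a vertex $v$, let $I_v$ be the product of the variables on its two incoming edges. Define $O_v$ likewise for the outgoing edges, and let $b_v=I_v-O_v$.

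Fix a vertex $o$ and an edge variable $x_0$, and add one more variable $y$. With $\Delta=\sum_e(x_e-x_0)^2$, define
$$P=18m\sum_{v\ne o}b_v^2+2(x_0y-b_o)^2+(25\Delta-x_0^2)\,y^2.$$
This is a quartic form in $n=2m+1$ variables.

**Lemma 4.2.** *$P$ is non-negative on $\mathbb R^n$.*

*Proof.* This is clear if $25\Delta\ge x_0^2$. Otherwise $x_0\neq0$, and by homogeneity we may assume $x_0=1$. Then $|x_e-1|<1/5$ for all $e$, so every $I_v$ and $O_v$ lies in $[1/2,3/2]$. By the mean value theorem,
$$\tfrac23|b_v|\le|\log I_v-\log O_v|\le2|b_v|.$$
Since $\prod_vI_v=\prod_vO_v$, we get $|b_o|\le3\sum_{v\ne o}|b_v|$. Therefore
$$y^2\le2(y-b_o)^2+2b_o^2\le2(y-b_o)^2+18m\sum_{v\ne o}b_v^2,$$
which gives $P\ge0$. ∎

This proof uses a relation that involves the whole graph. We build an ordered algebra in which that relation is invisible up to degree $D$.

***Short Vectors.*** Define $\delta:\mathbb Z^V\to\mathbb Z^{\mathcal E}$ by $(\delta\varphi)(e)=\varphi(\text{head of }e)-\varphi(\text{tail of }e)$, and let $L$ be its image. The exponent vector of $I_v/O_v$ is $\delta\mathbf 1_v$. In particular, vectors in $L$ have coordinate sum zero.

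The graph is connected, so $\ker\delta$ consists of the constants. Moreover, $\mathbb Z^{\mathcal E}/L$ is torsion-free: if an integer $k\geq1$ divides $\delta\varphi$, then $\varphi$ is constant modulo $k$. Call a vector of $L$ *short* if it has at most $6D$ non-zero entries.

**Lemma 4.3.** *Every short vector $a$ has a unique preimage $\ell(a)$ under $\delta$ with fewer than $m/3$ non-zero entries. If $a$, $a'$ and $a+a'$ are short, then $\ell(a+a')=\ell(a)+\ell(a')$.*

*Proof.* Delete the edges in the support of $a$. By expansion, the components with at most $m/2$ vertices have total size at most $12D/\eta<m/3$. So one component has more than $2m/3$ vertices. Any preimage of $a$ is constant on this component, and subtracting that constant gives $\ell(a)$.

The difference of two such preimages is constant and has a zero entry, so it is zero. The same applies to $\ell(a)+\ell(a')-\ell(a+a')$. ∎

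*Proof of Theorem 4.1.* Let $B_j$ be the span of the Laurent monomials $x^a$ with $\sum_ea_e=j$ and $\sum_e|a_e|\le3j$. Then $B=\bigoplus_{j\ge0}B_j$ is a graded domain with $B_0=\mathbb R$. We will order $A=B/B_{>D}$.

*Step 1: Initial forms.* For each class $\gamma\in\mathbb Z^{\mathcal E}/L$ that contains the exponent of a monomial of $B_{\le D}$, fix one such exponent $a_\gamma$. Write $\theta^\gamma$ for the basis elements of the group algebra $\mathbb R[\mathbb Z^{\mathcal E}/L]$, which is a Laurent polynomial ring. Introduce a variable $\lambda_v$ for each vertex, and define a linear map on $B_{\le D}$ by
$$\Theta(x^a)=\theta^\gamma\lambda^{\ell(a-a_\gamma)},\qquad\gamma=a+L.$$
The vector $a-a_\gamma$ is short, so this is well defined. The map is injective because $\gamma$ and $\ell(a-a_\gamma)$ determine $a$.

Write $\Theta(p)=\sum_\gamma\theta^\gamma p_\gamma(\lambda)$. Let $p\in B_i$ and $q\in B_j$ with $i+j\le D$. Applying the additivity in Lemma 4.3 twice gives
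$$\Theta(pq)=\sum_{\gamma,\gamma'}\theta^{\gamma+\gamma'}\,\lambda^{\ell(a_\gamma+a_{\gamma'}-a_{\gamma+\gamma'})}\,p_\gamma\,q_{\gamma'}.\tag{4}$$

Substitute $\lambda_v=1+S_v$ and expand in power series in $S$. For $p\ne0$, let $\operatorname{in}(p)$ be the non-zero homogeneous part of $\Theta(p)$ of lowest degree in $S$. It belongs to the domain $\mathcal R=\mathbb R[\mathbb Z^{\mathcal E}/L][S]$. The extra monomials in $\lambda$ in (4) have constant term $1$, so
$$\operatorname{in}(pq)=\operatorname{in}(p)\operatorname{in}(q).\tag{5}$$

*Step 2: The order.* Let $\omega$ be the point where every $\theta^\gamma$ equals $1$, $S_o=1$, and $S_v=0$ for $v\ne o$. Order $\mathcal R$ by the sign of the first non-zero Taylor coefficient at $\omega$, listing monomials by increasing degree and then lexicographically. This makes $\mathcal R$ an ordered domain. An element with a negative value at $\omega$ is negative.

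For $j\le D$, give each non-zero $p\in B_j$ the sign of $\operatorname{in}(p)$. If $p,q\in B_j$ are positive, then $\operatorname{in}(p+q)$ is $\operatorname{in}(p)$, $\operatorname{in}(q)$ or their sum, so $p+q$ is positive. By (5), Lemma 3.2 now makes $A$ an ordered algebra.

*Step 3: The counterexample.* Evaluate each $x_e$ at itself and $y$ at $b_o/x_0$. These elements lie in $B_1$, so they define a point $\mathbf a$ of the box over $A$. The middle term of $P$ vanishes at $\mathbf a$.

Since $\ell(\delta\mathbf 1_v)=\mathbf 1_v$, the element $\Theta(b_v)$ is a monomial in $\theta$ and $\lambda$ times $\lambda_v-1$. So $\operatorname{in}(b_v)$ is a monomial in $\theta$ times $S_v$. Likewise, $\operatorname{in}(b_o/x_0)$ is a monomial in $\theta$ times $S_o$.

The part of $\Theta(25\Delta-x_0^2)$ of degree zero in $S$ takes the value $-1$ at $\omega$, because this is the value of $25\Delta-x_0^2$ at $(1,\dots,1)$. By (5), $\Theta(P(\mathbf a))$ has no terms of degree less than two in $S$, and its quadratic part takes the value $-1$ at $\omega$. Thus $P(\mathbf a)<0$.

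*Step 4: The degree.* By Lemma 3.1, every split refutation of $\kappa(P)$ has a leaf whose strict part $s$ vanishes at $\mathbf a$, although all its factors are positive there. Evaluated in the domain $B$, these factors have a non-zero product. If $\deg s\le D$, this product lies in $B_{\le D}$, which embeds in $A$. That contradicts $s(\mathbf a)=0$. Hence $\deg s>D=\Omega(n)$. ∎

***Consequence for the Amended Test.*** Suppose that one moves the negated conclusion of $\kappa(P)$ into the hypotheses, splits on polynomials of degree at most $e\ge4$, and runs the amended algorithm with degree bound $d\ge2$. Every strict part then has degree at most $de/2$. So success requires $de=\Omega(n)$, however many cases are used. For fixed $e$, the dense degree-$d$ templates of [11] then have $2^{\Omega(n)}$ coefficients.

## 5 A Loop with No Certifiable Conjunctive Invariant

The constraints above become certifiable when their conclusions are relaxed by $\varepsilon>0$. This need not happen for loops, because an invariant is also a hypothesis.

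We use Stengle's form
$$T(a,b,c)=a^3c^3+(b^2c-a^3-ac^2)^2.$$
It is non-negative, and no odd power of it is a sum of squares of forms [19]. It is positive whenever $a\ne0$. This is clear if $ac\ge0$. If $ac<0$, the square is at least $a^2(a^2+c^2)^2>|ac|^3$.

```
@real: x1, x2, x3, z;
@macro mu = 2 * T(x1 - 4/5, x2 - 1/2, x3 - 2/3);
@pre: 0 <= x1, x2, x3, z <= 1;
@invariant: [hole]
while (*) {
    z = mu * z * (1 - z);
    x1 = x1^2;  x2 = x2^2;  x3 = x3^2;
}
@post: z > -beta;
```
*Figure 2. A loop with a non-deterministic exit and a constant $\beta\in(0,1)$.*

Let $p=(4/5,1/2,2/3)$, so that $\mu(x)=2T(x-p)$. On $[0,1]^3$ we have $|x_i-p_i|\le p_i$, and hence
$$T(x-p)\le(p_1p_3)^3+(p_2^2p_3+p_1^3+p_1p_3^2)^2<1.3.$$
So $0\le\mu\le4$ there. It follows that the cube $[0,1]^4$ is an inductive invariant, and it implies the post-condition with margin $\beta$. Also, $T(-p)>0.6$, so $\mu(0)>1$.

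**Theorem 5.1** (Incompleteness under Perturbation). *Let $0<\beta<1$. Annotate the loop head in Figure 2 with any conjunction $\bigwedge_{i=1}^rg_i\bowtie_i0$, and form one initiation and one consecution constraint per conjunct, together with the finalization constraint. Then one of these constraints is false, or has satisfiable hypotheses and no direct certificate. This holds both without boundedness hypotheses and with them, for any $M\ge1$.*

*In particular, the algorithm of [11] fails for every conjunctive template and every $d$, with either version of the Nullstellensatz test.*

*Proof.* Suppose that all the constraints are true, and that those with satisfiable hypotheses have direct certificates. By initiation, the invariant holds on $[0,1]^4$. We may discard any $g_i$ that is identically zero.

Write $g_i=z^{k_i}u_i(x,z)$ with $u_i(x,0)\not\equiv0$, and let $h(x)=\prod_iu_i(x,0)$. Call $q\in(0,1)^3$ *generic* if $h(q)\ne0$. At a generic point, every $u_i(q,0)$ is positive, because the invariant holds for small $z>0$.

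*Step 1: Some $k_i$ is odd.* Suppose not. Choose a generic $q$ whose first coordinate never equals $4/5$ under repeated squaring. For some $\varepsilon>0$, the invariant holds at $(q,z)$ for all $z\in[-\varepsilon,0)$.

Along the orbit of $q$, the values of $\mu$ are positive and tend to $\mu(0)>1$. So the iterates $z_j$ that start from $z_0=-\varepsilon$ tend to $-\infty$. Fix $N$ with $z_N<-\beta$. The quantity $\min_{j\le N}z_j$ depends continuously on $z_0$ and vanishes for $z_0=0$. Hence it equals $-\beta$ for some $z_0\in(-\varepsilon,0)$.

This execution starts in the invariant and stays in $[-1,1]^4$ for $N$ iterations. By consecution, the invariant holds at a state with $z=-\beta$. This contradicts finalization.

Fix $g=z^ku$ among the $g_i$, with $k$ odd.

*Step 2: Both ends of the orbit of $p$ are generic.* For $j\in\mathbb Z$, let $p^{(j)}$ be the coordinatewise $2^j$-th power of $p$. By unique factorization, distinct monomials take distinct values at $p$. So $h(p^{(j)})=\phi(2^j)$, where $\phi(s)=\sum_ac_a\rho_a^s$ is a non-empty finite sum with $c_a\neq0$ and distinct $\rho_a>0$.

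The function $\phi$ is non-zero for all large $s$. Being analytic, it is therefore also non-zero for all small $s>0$. Fix $J\ge1$ such that $p^{(-J)}$ and $p^{(J)}$ are generic.

*Step 3: Certificates compose.* Let $\Psi$ be the polynomial map computed by the loop body. It sends $(p^{(j)},0)$ to $(p^{(j+1)},0)$. Let $K_j$ be the cone of $g_1,\dots,g_r$ in the power series ring $\mathbb R[[x-p^{(j)},z]]$. In this ring, a series with positive constant term is an invertible square.

The consecution constraints have satisfiable hypotheses, so they have direct certificates. Substitute the assignments into these certificates. All boundedness hypotheses are strictly satisfied at $(p^{(j)},0)$, so their polynomials become squares. Thus $g_i\circ\Psi\in K_j$ for all $i$ and $j$, and composition with $\Psi$ maps $K_{j+1}$ into $K_j$. Hence
$$g\circ\Psi^{2J}\in K_{-J}.$$
Since $p^{(-J)}$ is generic, every $u_i$ is a square in the corresponding ring. Therefore $g\circ\Psi^{2J}=\sigma_0+z\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of power series.

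*Step 4: The lowest coefficient.* In a non-zero sum of squares, the lowest power of $z$ is even, and its coefficient is a sum of squares. The lowest terms of $\sigma_0$ and $z\sigma_1$ therefore cannot cancel. So the lowest coefficient of $g\circ\Psi^{2J}$ is a sum of squares in $\mathbb R[[x-p^{(-J)}]]$. With coordinatewise powers, this coefficient is
$$u\big(x^{2^{2J}},0\big)\cdot\prod_{i=0}^{2J-1}\mu\big(x^{2^i}\big)^k.$$

At $x=p^{(-J)}$, the first factor is positive because $p^{(J)}$ is generic. The factors with $i\ne J$ are positive because the first coordinate of $p^{(i-J)}$ differs from $4/5$. Dividing by these invertible squares shows that $\mu(x^{2^J})^k$ is a sum of squares.

The map $x\mapsto x^{2^J}$ sends $p^{(-J)}$ to $p$ and has an invertible Jacobian there. So $T^k$ is a sum of squares of power series at the origin. Taking the terms of lowest degree writes $T^k$ as a sum of squares of forms. Since $k$ is odd, this contradicts [19]. ∎
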